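\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,fullpage,enumitem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bb}{\bm{b}}
\newcommand{\bh}{\hat{\bm{b}}}
\newcommand{\cc}{\bm{c}}
\newcommand{\pp}{\bm{p}}
\newcommand{\ww}{\bm{w}}
\newcommand{\la}{\bm{\lambda}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Best-in-class policy learning via conditional linear programs: a sharp threshold at twice the minimax regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the value of a policy is only partially identified, a natural goal is to minimize worst-case regret relative to the best policy in a given class. We study how closely the smallest such regret, $R^\ast$, can be approached from data when utilities are known and the identified set is defined by conditional linear programs with estimated constraints. We propose a de-biased tournament between policies. For every $\rho>2$, its regret is at most $\rho R^\ast$ plus sampling error and second-order nuisance terms, with no margin, uniqueness or non-degeneracy condition. This holds for strictly feasible programs, and also for bounded utilities of discrete potential outcomes, with constants free of the number of outcome levels. The factor two is sharp. In a randomized trial with a binary outcome, a harm-averse utility and a pilot estimate with Hellinger error $\eps$, the best large-sample bound on regret minus $\rho R^\ast$, in the worst case over finite policy classes, has order $\eps$ for $1\le\rho<2$, order $\eps^{3/2}$ for $\rho=2$, and order $\eps^2$ for $\rho>2$. With H\"older outcome probabilities bounded away from zero and one, the same threshold separates a nonparametric rate from the root-$n$ rate. Finally, for any program with finitely many actions and a randomized design, we find the exact factor attainable over all finite classes and action costs when the constraints are only known to lie in a compact convex set. It is either one or at least two.
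\end{abstract}

\section{Introduction}

Treatment rules are usually chosen from a restricted class, such as shallow trees or eligibility thresholds, and a learned rule is judged against the best member of that class. When treatment effects are point identified, this regret can be made of order $n^{-1/2}$ even if the nuisance functions are estimated slowly \citep{kitagawa2018,athey2021}. When effects are only partially identified, the best member of the class may itself be unidentified. A decision maker who knew the distribution of the observable data would then still face a smallest worst-case regret $R^\ast\ge0$.

This paper asks how close a learner can come to $R^\ast$. We work in the framework of \citet{benmichael2025}, in which the unidentified quantities satisfy linear constraints conditional on covariates. That paper learns policies under the maximin criterion and under regret relative to an unconstrained oracle, and it leaves regret relative to the best-in-class policy as an open problem. Its guarantees for the unregularized criteria use margin conditions, because the value of a linear program (LP) has kinks at which de-biasing leaves a first-order error.

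We show that the cost of these kinks depends on the multiple of $R^\ast$ that one aims for, and that it changes abruptly at two. Throughout, utilities are known and bounded. We first construct a learner that compares policies in pairs and draws a policy from an equilibrium of the resulting game (Section~\ref{sec:learn}). Its worst-case regret $R$, averaged over the draw, satisfies
\begin{equation}\label{eq:headline}
\sqrt{R}\le\sqrt{2R^\ast+2Z_n}+5\eps .
\end{equation}
Here $Z_n$ is the usual uniform error of de-biased sample means and $\eps$ measures the error of the estimated constraints. For utilities of potential outcomes, $\eps$ is bounded by a multiple of the Hellinger error, whatever the number of outcome levels. For general strictly feasible programs it is bounded by a multiple of the $L^2$ error. No margin condition is needed.

We then show that no learner can improve on the factor two (Section~\ref{sec:lower}). In a two-arm trial with a binary outcome and a harm-averse utility, we determine the best guarantee, in the worst case over finite policy classes, when $R^\ast\le r\le1/40$ and the Hellinger error is at most $\eps\le1$. Apart from sampling error it is
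\[
r+\min\{r,\Theta(\eps)\}+\Theta(\eps\sqrt r+\eps^2).
\]
Suppose instead that the outcome probabilities are $s$-H\"older in $d$ uniformly distributed covariates and lie in $[1/4,3/4]$. Then every factor above two is attained at rate $n^{-1/2}$, however small $s/d$ is. For each factor below two there is a finite class on which the rate is $n^{-s/(2s+d)}$, up to a logarithm. Finally, for an arbitrary LP with a randomized design, we give a geometric formula for the best factor when the constraints are only known to lie in a compact convex set.

\paragraph{Related literature.}
One line of work studies treatment choice under ambiguity, starting from population and finite-dimensional problems \citep{manski2007,stoye2012,yata2021}. Work with restricted policy classes has mostly used the worst-case value, regret relative to a fixed baseline, or regret relative to an unconstrained oracle \citep{kallus2021,pu2021,dadamo2023,cui2023,benmichael2024,benmichael2025,hruza2026,zhang2026}. \citet[Remark 2]{dadamo2023} writes down the best-in-class criterion and sets it aside as less tractable. \citet{agarwal2022} study best-in-class regret over a known family of distribution shifts, so that the ambiguity set need not be estimated. To our knowledge, the dependence of best-in-class regret on the error in an estimated identified set has not been characterized.

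A second line of work estimates bounds through dual solutions \citep{ji2023,benmichael2025,khandamiryan2026}. We use the same scores, and the same observation that a feasible dual solution always gives a conservative bound. We control how conservative it is through the width of the identified interval, in place of a margin condition. This step resembles the use of Hellinger-type distances in small-loss bounds for contextual bandits \citep{foster2021}.

A third line of work is in robust optimization. With known interval costs, optimizing the midpoints gives a 2-approximation to min-max regret \citep{kasperski2006}; see \citet{mastin2014} for randomized solutions. The factor two in our upper bound comes from that idea. What we add is its stability under first-order errors in the intervals, a version for arbitrary polytopes and action sets, and statistical lower bounds. With more than two actions the midpoint comparisons need not be transitive, and we resolve them with a maximal lottery \citep{fishburn1984,dudik2015}. Pairwise comparisons and optimal approximation factors also arise in density estimation \citep{yatracos1985,bousquet2019}. Our lower bounds use the black-box formulation of \citet{balakrishnan2023} and the moment-matching priors of \citet{lepski1999} and \citet{cai2011}.

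\section{Regret defined by conditional linear programs}\label{sec:setup}

Each unit has covariates $X\in\mathcal X$ and one of $K$ latent types, with conditional probabilities $\pp(x)$. The data identify $\bb(x)=A\pp(x)$ for a known matrix $A\in\R^{J\times K}$ whose row space contains the vector of ones. Let $\mathcal B$ be the image of the probability simplex under $A$. For $\bb\in\mathcal B$, the feasible set $\mathcal P(\bb)=\{\pp\ge0\mid A\pp=\bb\}$ consists of probability vectors. The sharp bounds on $\ip{\cc}{\pp}$ and their width are
\[
U(\bb,\cc)=\max_{\pp\in\mathcal P(\bb)}\ip{\cc}{\pp}=\min_{A'\la\ge\cc}\ip{\la}{\bb},\qquad L(\bb,\cc)=-U(\bb,-\cc),\qquad W=U-L .
\]
As functions of $\bb\in\mathcal B$, both $U$ and $W$ are continuous and concave.

Action $a$ has a known utility vector $\cc(x,a)\in\R^K$. A policy $\pi$ maps covariates to actions and has value $V_{\pp}(\pi)=\E\ip{\cc(X,\pi(X))}{\pp(X)}$. Given a class $\Pi$, we define
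\[
R(\pi)=\sup_{\pp(\cdot):\,\pp(x)\in\mathcal P(\bb(x))}\Big\{\sup_{\pi'\in\Pi}V_{\pp}(\pi')-V_{\pp}(\pi)\Big\},\qquad R^\ast=\min_{\pi\in\Pi}R(\pi).
\]
Thus $R(\pi)$ is the sharp upper bound on the true regret of $\pi$. We have $R^\ast=0$ exactly when one policy is best throughout the identified set. This can happen even if no policy value is identified.

Write $\cc_{\pi\pi'}(x)=\cc(x,\pi'(x))-\cc(x,\pi(x))$. The largest possible gain from replacing $\pi$ with $\pi'$ is
\[
G(\pi,\pi')=\E\big[U(\bb(X),\cc_{\pi\pi'}(X))\big].
\]
Exchanging the two suprema gives $R(\pi)=\sup_{\pi'\in\Pi}G(\pi,\pi')$. Since $U$ is subadditive in $\cc$, the function $G$ satisfies the triangle inequality. Also, $G(\pi,\pi')+G(\pi',\pi)$ is the expected width $\E[W(\bb(X),\cc_{\pi\pi'}(X))]$.

\begin{assumption}[Regularity]\label{a:reg}
Every vector in the set $\mathcal C$ of contrasts $\cc(x,a')-\cc(x,a)$ has entries in $[-\omega,\omega]$. The policies in $\Pi$ have at most $N_n<\infty$ distinct restrictions to any $n$ points. The minimum $R^\ast$ is attained at some $\pi^\ast\in\Pi$, and the suprema and selections below are measurable.
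\end{assumption}

For a VC class, $\log N_n$ is at most of order the VC dimension times $\log n$. Instrumental variable models have the form above \citep[Appendix A]{benmichael2025}. We will refer to two further examples.

\begin{example}[Utilities of potential outcomes]\label{ex:po}
An unconfounded treatment $D$ has $M$ levels and the outcome takes values in a finite set $\mathcal Y$. The type is $(Y(0),\dots,Y(M-1))$, and $\bb(x)$ stacks the $M$ marginal distributions $b_d(y;x)=P(Y=y\mid D=d,X=x)$. We measure distances between constraint vectors by
\[
H(\bb,\bb')^2=\sum_d\sum_{y}\Big(\sqrt{b_d(y)}-\sqrt{b'_d(y)}\Big)^2 .
\]
\end{example}

\begin{example}[A trial with aversion to harm]\label{ex:harm}
In Example~\ref{ex:po}, let $D$ be a fair coin and let $Y$ be binary. Treating a unit has utility $1$ if $Y(1)>Y(0)$, utility $-2$ if $Y(1)<Y(0)$, and utility $0$ otherwise. Not treating has utility $0$. This is an asymmetric utility of the kind studied by \citet{benmichael2024}. Let $m_d(x)=P(Y=1\mid D=d,X=x)$ and $\Delta=m_1-m_0$. The expected utility of treating is $\Delta$ minus the probability of harm, so the Fr\'echet bounds give
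\begin{equation}\label{eq:harm}
U=\min\{\Delta,2\Delta\},\qquad L=\Delta-\min\{m_0,1-m_1\}.
\end{equation}
\end{example}

\section{Policy learning}\label{sec:learn}

\subsection{A de-biased tournament}

\paragraph{De-biased scores.}
We observe iid data $O_1,\dots,O_n$ that include the covariates. We also have a pilot estimate $\bh:\mathcal X\to\mathcal B$ and an estimated de-biasing function $\hat{\bm\varphi}(O)$, such as a vector of weighted residuals. Both are fit on an independent sample, on which we condition throughout this section. Fix a rule $\la(\bb,\cc)$ that selects an optimal dual solution, and write $\hat\la_{\pi\pi'}(x)=\la(\bh(x),\cc_{\pi\pi'}(x))$. Define
\[
\widehat G(\pi,\pi')=\frac1n\sum_{i=1}^n\ip{\hat\la_{\pi\pi'}(X_i)}{\bh(X_i)+\hat{\bm\varphi}(O_i)},\qquad
\overline G(\pi,\pi')=\E\ip{\hat\la_{\pi\pi'}(X)}{\bb(X)} .
\]
The first is the primal-dual estimator of \citet{benmichael2025}, applied to a pair of policies. The second is its target, and $\overline G\ge G$ by weak duality.

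\begin{assumption}[De-biasing]\label{a:debias}
For all $\pi,\pi'\in\Pi$, the summands of $\widehat G(\pi,\pi')$ are bounded in absolute value by $B$, and $|\E\widehat G(\pi,\pi')-\overline G(\pi,\pi')|\le\zeta_n$.
\end{assumption}

Here $\zeta_n$ is the usual product of two nuisance errors, and it is zero when assignment probabilities are known. We separate the error in $\widehat G$ into
\[
Z_n=\sup_{\pi,\pi'\in\Pi}|\widehat G-\overline G|,\qquad \beta=\sup_{\pi,\pi'\in\Pi}(\overline G-G).
\]
Lemma~\ref{lem:emp} in the Appendix shows that $\E Z_n\le\zeta_n+4B\sqrt{\log(2N_n)/n}$, and gives $B$ and $\zeta_n$ for Example~\ref{ex:po}. The difficulty lies in $\beta$, which can be first order in the error of $\bh$.

\paragraph{Direct minimization.}
The obvious learner minimizes $\widehat R(\pi)=\max_{\pi'\in\Pi}\widehat G(\pi,\pi')$. It can incur first-order regret even when $R^\ast=0$. In Example~\ref{ex:harm}, let $X=(S,T)$ with $S$ a fair coin and $T$ independent and uniform on $[0,1]$. Let $\Pi$ consist of the rules that treat when $T\le s$, for $s\in[0,1]$. For small $t>0$, set $m_0=1/2$ and let $\Delta$ equal $2t$ or $-t$ according to $S$. Then $U$ averages to zero, so treating nobody has zero regret.

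Now suppose the pilot ignores $S$ and reports $m_0=1/2$ and $\Delta=t/2$. The limit of $\widehat R$ at threshold $s$ is $\max\{(1-s)t/2,\ s(1/2-t)\}$. It is minimized at $s=t/(1-t)$, where the regret is about $t/2$. The learner hedges against a rival policy that only appears to be a threat because of the bias in $\overline G$.

\paragraph{The tournament.}
For a tolerance $\tau\in[0,\infty]$, we first keep the candidates
\[
\widehat\Pi=\Big\{\pi\in\Pi\ \Big|\ \widehat R(\pi)\le\min_{\pi'\in\Pi}\widehat R(\pi')+\tau\Big\}.
\]
We then find a finitely supported distribution $\hat\mu$ on $\widehat\Pi$ such that
\begin{equation}\label{eq:lottery}
\sum_\pi\hat\mu(\pi)\big\{\widehat G(\pi,\pi')-\widehat G(\pi',\pi)\big\}\le0\qquad\text{for all }\pi'\in\widehat\Pi,
\end{equation}
and draw the policy from $\hat\mu$. We write $R(\hat\mu)=\sum_\pi\hat\mu(\pi)R(\pi)$.

The term in braces is twice the estimated midpoint of the bounds on $V_{\pp}(\pi')-V_{\pp}(\pi)$. It is antisymmetric and depends on the policies only through their values in the sample. It therefore defines a finite zero-sum game with value zero, so $\hat\mu$ exists. With two actions and $\tau=\infty$ there is no tuning and no need to randomize. In that case \eqref{eq:lottery} is solved by any policy that maximizes empirical welfare with the de-biased midpoints as scores.

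\subsection{Regret bounds}

The analysis rests on bounding the bias of a dual solution by the width of the identified interval. Let $\ww(\bb,\cc)=\la(\bb,\cc)+\la(\bb,-\cc)$. Then $\ip{\ww(\bb,\cc)}{\bb}=W(\bb,\cc)$. Since $A'\ww(\bb,\cc)\ge0$, the linear function $\ip{\ww(\bb,\cc)}{\cdot}$ is non-negative on $\mathcal B$. We can therefore define the distance
\[
h(\bb,\bb')=\sup_{\bb''\in\mathcal B,\ \cc\in\mathcal C}\Big|\sqrt{\ip{\ww(\bb'',\cc)}{\bb}}-\sqrt{\ip{\ww(\bb'',\cc)}{\bb'}}\Big| .
\]
Let $\sigma$ be the smallest non-zero singular value of $A$, and let $\Lambda=\sup_{\bb\in\mathcal B,\cc\in\mathcal C}\|A'\ww(\bb,\cc)\|_\infty$. The latter is finite if the solver returns basic solutions.

\begin{lemma}\label{lem:width}
For all $\bb,\bh\in\mathcal B$ and $\cc\in\mathcal C$,
\begin{equation}\label{eq:width}
\sqrt{\ip{\ww(\bh,\cc)}{\bb}}\le\sqrt{W(\bb,\cc)}+2h(\bh,\bb).
\end{equation}
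\begin{enumerate}[label=(\roman*)]
\item In Example~\ref{ex:po} under Assumption~\ref{a:reg}, the dual solutions can be selected so that $h\le2\sqrt\omega\,H$.
\item Suppose $\Lambda<\infty$ and $\mathcal P(\bb)$ contains a vector with all entries at least $\delta>0$. Then $h(\bh,\bb)\le\sqrt{\Lambda/\delta}\,\|\bh-\bb\|_2/\sigma$. If also $\|\bh-\bb\|_2\le t\delta\sigma$ with $t<1$, then $\ip{\ww(\bh,\cc)}{\bb}\le\frac{1+t}{1-t}W(\bb,\cc)$.
\end{enumerate}
\end{lemma}

In Examples~\ref{ex:po} and~\ref{ex:harm} we always use the selection in part (i), which allows outcome probabilities to be zero.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{a:reg}, let $\eps^2=\E[h(\bh(X),\bb(X))^2]$. The following hold for every sample.
\begin{enumerate}[label=(\roman*)]
\item $R(\hat\mu)\le R^\ast+\tau+\beta+2Z_n$, and $\beta\le4\eps\sqrt{2\omega}+4\eps^2$.
\item If $\tau\ge\beta+2Z_n$, and in particular if $\tau=\infty$, then $R(\hat\mu)$ satisfies \eqref{eq:headline}. Consequently, for every $\rho>2$,
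\[
R(\hat\mu)\le\rho R^\ast+\rho Z_n+\frac{25\rho}{\rho-2}\,\eps^2 .
\]
\item Suppose that $\tau\ge\beta+2Z_n$, that $\Lambda<\infty$, and that $\mathcal P(\bb(X))$ almost surely contains a vector with all entries at least $\delta>0$. Then for every $t\in(0,1/3)$,
\[
R(\hat\mu)\le\frac{1-t}{1-3t}\Big\{2R^\ast+2Z_n+\Lambda\,P\big(\|\bh(X)-\bb(X)\|_2>t\delta\sigma\big)\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (i) has leading factor one and a first-order nuisance term. It is the better guarantee when $R^\ast$ is large relative to $\eps$. Part (ii) restores second-order dependence on the pilot. When $R^\ast=0$ it gives regret of order $Z_n+\eps^2$, so an $n^{-1/4}$ rate suffices, regardless of how much probability lies near the kinks. A tolerance of the order of $\eps$ plus the sampling error gives both guarantees at once. Part (iii) shows that under strict feasibility the pilot matters only through the frequency of errors above a fixed size.

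With two actions and $\tau=\infty$, part (ii) also holds for the midpoint maximizer with $R^\ast$ replaced by the regret of any mixture of policies in $\Pi$. This can be smaller than $R^\ast$. We verify the extension after the proof.

The factor two is due to the benchmark. Consider regret $R^\circ$ relative to an oracle who sees each unit's type, as in the application of \citet{benmichael2025}, and include the oracle's contrasts in $\mathcal C$. They are non-negative, so $W\le U$. Then \eqref{eq:width} gives $\ip{\la(\bh,\cc)}{\bb}\le(\sqrt U+2h)^2$. Hence direct minimization has oracle regret at most $(\sqrt{\inf_\Pi R^\circ}+2\eps)^2$, plus twice the corresponding sampling error. For that benchmark, every factor above one already comes with a second-order nuisance term.

\section{Optimality of the factor two}\label{sec:lower}

In this section a \emph{learner} is any possibly randomized map from the sample to a measurable rule that assigns probabilities to actions. The rule need not belong to $\Pi$, and its utility vector is the corresponding average. We write $\E R$ for the learner's expected worst-case regret.

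\subsection{Black-box pilot estimates}

Consider Example~\ref{ex:harm}. A \emph{problem} consists of a distribution of $X$, a pilot $\bh$, and a finite class $\Pi$ of deterministic rules, all known to the learner. Let $\mathcal M(r,\eps)$ be the set of data distributions with this covariate distribution for which $R^\ast\le r$ and $\E[H(\bh(X),\bb(X))^2]\le\eps^2$.

\begin{theorem}\label{thm:blackbox}
In Example~\ref{ex:harm}, there is an absolute constant $C$ such that the following hold for all $\eps\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item For any problem, let $z=\sqrt{\log(2n|\Pi|)/n}$. The tournament with $\tau$ equal to a suitable absolute multiple of $\eps+z$ satisfies, for all $r\ge0$,
\[
\sup_{\mathcal M(r,\eps)}\E R\le r+\min\{r,C\eps\}+C(\eps\sqrt r+\eps^2)+Cz .
\]
\item For every $r\in[0,1/40]$ there is a problem with $|\Pi|\le C/\eps$ such that, for every $n$ and every learner,
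\[
\sup_{\mathcal M(r,\eps)}\E R\ge r+\min\Big\{r,\frac{\eps}{200}\Big\}+\frac{\eps\sqrt r+\eps^2}{160}.
\]
\end{enumerate}
\end{theorem}

To express this as a trade-off between the leading factor and the additive error, define
\[
\mathcal E(\rho,\eps)=\sup_{\text{problems}}\ \limsup_{n\to\infty}\ \inf_{\text{learners}}\ \sup_{\mathcal M(\infty,\eps)}\big(\E R-\rho R^\ast\big).
\]

\begin{corollary}\label{cor:phase}
In Example~\ref{ex:harm}, for fixed $\rho$ and as $\eps\to0$,
\[
\mathcal E(\rho,\eps)\asymp\begin{cases}\eps&1\le\rho<2,\\ \eps^{3/2}&\rho=2,\\ \eps^2&\rho>2.\end{cases}
\]
\end{corollary}

The lower bound uses many candidate policies, each of which could lose $r$ to any other. Each candidate has an extension that also treats a large group with small effects. Exactly one extension can improve on its candidate, and which one depends on variation in $\bb(x)$ too fine to detect. The right candidate faces the two risks separately and pays their maximum. A learner who cannot find it faces them together and pays their sum.

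A margin condition changes the first exponent but does not remove the nuisance term. For every $\rho\in[1,2)$ and $\alpha>0$, the same construction gives a lower bound of order $\|\bh-\bb\|_\infty^{1+\alpha}$ under a margin condition with exponent $\alpha$ at both kinks in \eqref{eq:harm}. We give the details after the proof of the corollary. This is the order of the nuisance term in Theorem 4 of \citet{benmichael2025}.

\subsection{Smooth outcome models}

The threshold persists when the learner fits its own pilot and knows the smoothness of the model. In Example~\ref{ex:harm}, let $X=(S,T)$. The stratum $S$ takes values in a fixed finite set with arbitrary probabilities, and $T$ is independent of $S$ and uniform on $[0,1]^d$. Suppose that $m_0$ and $m_1$ take values in $[1/4,3/4]$. Suppose also that, within each stratum, $m_0-1/2$ and $m_1-1/2$ lie in the unit H\"older ball of order $s>0$. Let $\mathcal E_n(\rho)$ be the infimum over learners of the supremum of $\E R-\rho R^\ast$ over this model.

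\begin{theorem}\label{thm:holder}
Fix $s>0$ and $d\ge1$ in the model above.
\begin{enumerate}[label=(\roman*)]
\item For every finite set of strata and every finite $\Pi$, we have $\mathcal E_n(\rho)\lesssim n^{-1/2}$ for $\rho>2$, and $\mathcal E_n(\rho)\lesssim n^{-s/(2s+d)}$ for $\rho\ge1$.
\item For every $\rho\in[1,2)$ there are a finite set of strata and a finite $\Pi$, neither depending on $n$, such that $\mathcal E_n(\rho)\gtrsim n^{-s/(2s+d)}/\log n$ for all large $n$.
\end{enumerate}
\end{theorem}

So even in a randomized trial with a fixed finite class, the curse of dimensionality can apply at any factor below two. It never applies above two in this model, where a histogram with fixed cells is an adequate pilot.

\subsection{The exact factor for a general program}

We now return to an arbitrary matrix $A$. Suppose that we only know that $\bb(x)$ lies in a compact convex set $\mathcal B_0\subseteq\mathcal B$, with no restriction on how it varies with $x$. The choice $\mathcal B_0=\mathcal B$ corresponds to making no assumption. We consider designs of the following form, which includes trials and instruments with known, constant assignment probabilities.

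\begin{assumption}[Randomized design]\label{a:design}
$O=(X,O')$, where $O'$ takes finitely many values. The distribution of $O'$ given $X=x$ is a known affine function of $\bb(x)$, and $\E[\bm g(O')\mid X]=\bb(X)$ for a known function $\bm g$.
\end{assumption}

Fix finitely many actions with vectors $\cc_a\in\R^K$. A \emph{task} consists of a distribution of $X$, a finite class $\Pi$, and a known bounded cost $\chi$, which gives utilities $\cc(x,a)=\cc_a-\chi(x,a)\bm1$. We call $\rho\ge1$ \emph{attainable} if for every task there are learners with
\[
\limsup_{n\to\infty}\ \sup_{\bb:\mathcal X\to\mathcal B_0}\big(\E R-\rho R^\ast\big)\le0 .
\]
Write $U_{aa'}$ and $L_{aa'}$ for the bounds on the contrast $\cc_{a'}-\cc_a$ as functions of $\bb$. Let $\kappa$ be the infimum of the $k\ge1$ for which every pair of actions has a vector $\bm\ell_{aa'}\in\R^J$ with
\begin{equation}\label{eq:sandwich}
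\frac{U_{aa'}(\bb)+kL_{aa'}(\bb)}{1+k}\le\ip{\bm\ell_{aa'}}{\bb}\le\frac{kU_{aa'}(\bb)+L_{aa'}(\bb)}{1+k}\qquad\text{for all }\bb\in\mathcal B_0 .
\end{equation}
Set $\kappa=\infty$ if there is no such $k$. This constant measures how close a linear function can stay to the middle of the identified interval.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{a:design}, let $\rho^\ast=1$ if every $U_{aa'}$ is affine on $\mathcal B_0$, and let $\rho^\ast=1+\kappa$ otherwise. A finite $\rho\ge1$ is attainable if and only if $\rho\ge\rho^\ast$. If $\rho^\ast<\infty$, every task has a learner with $\E R\le\rho^\ast R^\ast+O(n^{-1/2})$, uniformly over $\bb:\mathcal X\to\mathcal B_0$.
\end{theorem}

In particular $\rho^\ast$ never lies strictly between one and two. A single kink in $\mathcal B_0$ forces a factor of at least two, however small $\mathcal B_0$ is. The constant depends on the actions only through pairs.

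As an illustration, suppose in Example~\ref{ex:harm} that $u=m_0-1/2$ and $v=1/2-m_1$ are only known to lie in $[-t,t]$, with $0<t\le1/2$. After removing a common affine function, $U=-|u+v|/2$ and $L=(|u-v|-1)/2$. Both are even, so the middle term in \eqref{eq:sandwich} can be taken to be constant. Such a constant exists if and only if $k(t-1/2)\le-kt-1/2$. Hence
\[
\rho^\ast=1+\frac1{1-4t}\quad\text{for }t<1/4,\qquad\rho^\ast=\infty\quad\text{for }t\ge1/4 .
\]

\section{Discussion}

We have characterized how error in the constraints of a conditional LP affects regret relative to the best policy in a class. The bias that de-biasing leaves behind is controlled by the width of the identified interval. When policies are compared through their midpoints, that width is in turn controlled by the regret. This gives second-order guarantees without margin conditions at every factor above two, and the lower bounds show that two is the threshold.

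There are several limitations. The lower bounds are worst-case over policy classes, and a particular class may allow a smaller factor. The bounds in Theorem~\ref{thm:holder} for $\rho<2$ differ by a logarithm, and we have not found the rate in that model at $\rho=2$. Obtaining both guarantees of Theorem~\ref{thm:upper} from one policy requires an upper bound on $\beta$. Finally, we have assumed that utilities are known and that the constraints separate across covariate values.

\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Additional results and proofs}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:emp}
Under Assumptions~\ref{a:reg} and~\ref{a:debias}, $\E Z_n\le\zeta_n+4B\sqrt{\log(2N_n)/n}$. With probability at least $1-1/n$, $Z_n\le\zeta_n+6B\sqrt{\log(2nN_n)/n}$.

In Example~\ref{ex:po}, let $e_d$ be the propensity scores and let $\hat e_d\ge e_{\min}>0$ be their estimates. Let $\hat{\bm\varphi}$ have entries $\mathbf 1\{D=d\}(\mathbf 1\{Y=y\}-\hat b_d(y;X))/\hat e_d(X)$. Then Assumption~\ref{a:debias} holds with $B=\omega+2\omega/e_{\min}$ and
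\[
\zeta_n=2\omega\Big\{\E\sum_d\big(e_d(X)/\hat e_d(X)-1\big)^2\Big\}^{1/2}\Big\{\E H(\bh(X),\bb(X))^2\Big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
On any sample there are at most $N_n^2$ distinct vectors of summands. Symmetrization and the maximal inequality for finite classes bound the expected supremum of $|\widehat G-\E\widehat G|$ by $2B\sqrt{2\log(2N_n^2)/n}$. By the bounded differences inequality, this supremum exceeds its mean by more than $B\sqrt{2\log(n)/n}$ with probability at most $1/n$ \citep[Chapter 4]{wainwright2019}.

In Example~\ref{ex:po}, the summand is $U(\bh,\cc)+\{\lambda_D(Y)-\ip{\lambda_D}{\hat b_D}\}/\hat e_D$. Its conditional mean minus $\ip{\la}{\bb}$ is $\sum_d(e_d/\hat e_d-1)\ip{\lambda_d}{b_d-\hat b_d}$. The proof of Lemma~\ref{lem:width} shows that each $\lambda_d$ has range at most $2\omega$. Total variation is at most the Hellinger distance as normalized here, so the claim follows from Cauchy--Schwarz.
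\end{proof}

All of the lower bounds use one policy class with two actions. Let $Q=2^j\ge4$. For $u,v\in\{0,1\}^j$, let $u\cdot v$ be the inner product modulo two. There are \emph{near} strata $\mathcal N_u$, each with probability $q_N/Q$, and \emph{far} strata $\mathcal F_u$, each with probability $q_F/Q$. A remainder stratum has probability $1-q_N-q_F$. For $v\ne0$, the policy $\pi_v$ treats exactly the $\mathcal N_u$ with $u\cdot v=1$. The policy $\pi_v^+$ treats these strata and also $\mathcal F(v)=\bigcup_{u\cdot v=1}\mathcal F_u$. Let $\Pi_Q$ consist of these $2(Q-1)$ policies. We write $U(x)$ and $L(x)$ for the bounds on the utility of treating relative to not treating at $x$.

\begin{lemma}\label{lem:class}
Let $\Pi=\Pi_Q$ and fix $v\ne0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the averages of $U(x)$ and $L(x)$ over each $\mathcal N_u$ are $U_{u\cdot v}$ and $L_{u\cdot v}$, for numbers $U_0,U_1,L_0,L_1$. Suppose that the average of $U(x)$ over $\mathcal F_u$ is within $\iota$ of $\gamma\ge0$ if $u\cdot v=1$, and within $\iota$ of $-\gamma$ otherwise. Then
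\[
R^\ast\le\max\{q_N(U_0-L_1)/4,\ q_F\gamma/2\}+\iota .
\]
\item Suppose that, for some $\eta\in[0,1]$,
\begin{equation}\label{eq:far}
L(x)\le0\ \text{outside the near strata},\qquad(1-\eta)U(x)\le-\eta L(x)\ \text{on the far strata}.
\end{equation}
Then every $\pi:\mathcal X\to[0,1]$ satisfies
\[
R(\pi)\ge\E[\Psi_v(X,\pi)]+(1-\eta)\E[U(X)\mathbf 1\{X\in\mathcal F(v)\}].
\]
Here $\Psi_v(x,\pi)$ equals $(1-\pi(x))U(x)$ on the $\mathcal N_u$ with $u\cdot v=1$, equals $-\pi(x)L(x)$ on the other near strata, and is zero elsewhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We bound $R(\pi_v)$. First, $G(\pi_v,\pi_v)=0$ and $G(\pi_v,\pi_v^+)\le q_F\gamma/2+\iota$. If $v'\notin\{0,v\}$, then $(u\cdot v,u\cdot v')$ takes each of its four values for exactly $Q/4$ indices $u$. Hence $G(\pi_v,\pi_{v'})=q_N(U_0-L_1)/4$. Also, half of the strata in $\mathcal F(v')$ have $u\cdot v=1$, so the terms $\pm\gamma$ cancel and $G(\pi_v,\pi_{v'}^+)\le G(\pi_v,\pi_{v'})+\iota$.

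(ii) We have $R(\pi)\ge(1-\eta)G(\pi,\pi_v^+)+\eta G(\pi,\pi_v)$. On the near strata the integrand of the right side is $\Psi_v$. On $\mathcal F(v)$ it is $(1-\eta)(1-\pi)U-\eta\pi L$, which is at least $(1-\eta)U$ by \eqref{eq:far}. Elsewhere it is $-\pi L\ge0$.
\end{proof}

\begin{lemma}\label{lem:hide}
Suppose Assumption~\ref{a:design} holds and $\Pi=\Pi_Q$. Let $X=(S,T)$, where $S$ is the stratum and $T$ is independent and uniform on $[0,1)$. Let the utility vectors be constant over the near strata and constant over the far strata. Let $\nu^N_0,\nu^N_1$ be finitely supported distributions on $\mathcal B$ with the same mean, and likewise $\nu_0^F,\nu_1^F$. Fix one constraint vector on the remainder.

Write $U_i,L_i$ for the means of the near bounds under $\nu_i^N$, and suppose that $U_1=-L_0\ge0$. Suppose that the far upper bound has mean $\gamma\ge0$ under $\nu_1^F$ and mean $-\gamma$ under $\nu_0^F$. Suppose that \eqref{eq:far} holds at all the constraint vectors involved.

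Let $\mathcal M$ be the set of data distributions in which, for some $v\ne0$, $\bb(X)$ has distribution $\nu^N_{u\cdot v}$ on each $\mathcal N_u$ and $\nu^F_{u\cdot v}$ on each $\mathcal F_u$. Then $R^\ast\le\max\{q_N(U_0-L_1)/4,\,q_F\gamma/2\}$ throughout $\mathcal M$. For every $n$ and every learner,
\[
\sup_{\mathcal M}\E R\ge\Big(1-\frac2Q\Big)\frac{q_NU_1}2+(1-\eta)\frac{q_F\gamma}2 .
\]
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:class}(i) with $\iota=0$. For the second we put a prior on $\mathcal M$. Draw $v\ne0$ uniformly. For each stratum, choose a map $\Phi:[0,1)\to\mathcal B$ that sends the uniform distribution to the distribution required there. Divide $[0,1)$ into $I$ equal cells. Draw an independent uniform variable $\vartheta$ for each stratum and cell, and there set $\bb(x)=\Phi((IT+\vartheta)\bmod1)$. Every realization belongs to $\mathcal M$.

Let $\hat\pi$ be the learner's output and let $X$ be a new covariate draw. With probability at least $1-(n+1)^2/I$, the points $X_1,\dots,X_n,X$ lie in different cells. On this event, given $v$ and the covariates, their constraint vectors are independent and have the prescribed distributions. The means of these distributions do not depend on $v$. By Assumption~\ref{a:design}, neither does the conditional distribution of the sample.

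So on this event, given the sample, $\hat\pi$ and $X$, the index $v$ is still uniform, and given $v$ the vector $\bb(X)$ still has its prescribed distribution. If $X\in\mathcal N_u$, the conditional mean of $\Psi_v(X,\hat\pi)$ is therefore
\[
U_1\big\{P(u\cdot v=1)(1-\hat\pi(X))+P(u\cdot v=0)\hat\pi(X)\big\}.
\]
This is non-negative for $u=0$. For each of the other $Q-1$ indices, both probabilities are at least $(Q/2-1)/(Q-1)$. Since $\Psi_v$ is bounded, its overall mean is at least $(1-2/Q)q_NU_1/2-O(n^2/I)$. Apply Lemma~\ref{lem:class}(ii) and let $I\to\infty$.
\end{proof}

\subsection{Proofs of results in main text}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
The dual feasible sets do not depend on the constraint vector. Optimality at $\bh$ therefore gives
\begin{equation}\label{eq:opt}
\ip{\ww(\bh,\cc)}{\bh}\le\ip{\ww(\bb,\cc)}{\bh}.
\end{equation}
Take square roots and replace the second argument $\bh$ with $\bb$ on both sides. Each replacement costs at most $h(\bh,\bb)$, which proves \eqref{eq:width}.

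(i) A dual vector consists of functions $\lambda_d$ on $\mathcal Y$ with $\sum_d\lambda_d(y_d)\ge c(y)$ for every type $y$. Start from any optimal solution. For $d=0,\dots,M-1$ in turn, replace $\lambda_d(y_d)$ with the maximum of $c(y)-\sum_{d'\ne d}\lambda_{d'}(y_{d'})$ over the other coordinates of $y$. This preserves feasibility and increases no entry, so it preserves optimality. It leaves each $\lambda_d$ with range at most $2\omega$.

Each block $w_d$ of $\ww$ then has range at most $4\omega$. Put $\tilde w_d=w_d-\min w_d$ and $w_\ast=\sum_d\min w_d$. Since $A'\ww\ge0$, we have $w_\ast\ge0$. So $\sqrt{\ip{\ww}{\bb}}$ is the Euclidean norm of the vector with entries $\sqrt{w_\ast}$ and $\sqrt{\tilde w_d(y)b_d(y)}$. The triangle inequality and $0\le\tilde w_d\le4\omega$ give $h\le2\sqrt\omega H$.

(ii) Let $\ww=\ww(\bb'',\cc)$ for any $\bb''$, and let $\bm\psi=A'\ww\ge0$. Strict feasibility gives $\ip{\ww}{\bb}\ge\delta\|\bm\psi\|_1$. We can write $\bh-\bb=A\bm v$ with $\|\bm v\|_2\le\|\bh-\bb\|_2/\sigma$. Hence
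\[
|\ip{\ww}{\bh-\bb}|\le\|\bm\psi\|_2\|\bh-\bb\|_2/\sigma .
\]
The bound on $h$ follows from $\|\bm\psi\|_2^2\le\Lambda\ip{\ww}{\bb}/\delta$ and $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$. (If $\ip{\ww}{\bb}=0$, then $\bm\psi=0$ and there is nothing to prove.) For the last claim, $\|\bm\psi\|_2\le\ip{\ww}{\bb}/\delta$ gives $|\ip{\ww}{\bh-\bb}|\le t\ip{\ww}{\bb}$. Apply this to both sides of \eqref{eq:opt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:width} and Minkowski's inequality, every pair of policies satisfies
\begin{equation}\label{eq:pair}
\overline G(\pi,\pi')+\overline G(\pi',\pi)\le\Big(\sqrt{G(\pi,\pi')+G(\pi',\pi)}+2\eps\Big)^2 .
\end{equation}

(i) The bound on $\beta$ follows from \eqref{eq:pair}, $\overline G\ge G$ and $W\le2\omega$. On $\Pi$ we have
\begin{equation}\label{eq:Rhat}
R-Z_n\le\widehat R\le R+\beta+Z_n .
\end{equation}
So every $\pi\in\widehat\Pi$ satisfies $R(\pi)\le\widehat R(\pi^\ast)+\tau+Z_n\le R^\ast+\tau+\beta+2Z_n$.

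(ii) By \eqref{eq:Rhat}, $\widehat R(\pi^\ast)\le\min_\Pi\widehat R+\beta+2Z_n$, so $\pi^\ast\in\widehat\Pi$. For $\pi\in\Pi$ let $y_\pi=G(\pi,\pi^\ast)+R^\ast$, and let $y=\sum_\pi\hat\mu(\pi)y_\pi$. The triangle inequality gives $R(\pi)\le y_\pi$, so $R(\hat\mu)\le y$. Since $\pi$ is one of the rivals of $\pi^\ast$, we also have
\begin{equation}\label{eq:selfbound}
0\le G(\pi,\pi^\ast)+G(\pi^\ast,\pi)\le y_\pi .
\end{equation}
Next, $G\le\overline G$ gives
\[
2G(\pi,\pi^\ast)\le\{\overline G(\pi,\pi^\ast)-\overline G(\pi^\ast,\pi)\}+\{\overline G(\pi,\pi^\ast)+\overline G(\pi^\ast,\pi)\}.
\]
By \eqref{eq:lottery} with $\pi'=\pi^\ast$, the first term has $\hat\mu$-average at most $2Z_n$. Therefore
\begin{equation}\label{eq:master}
2y\le2R^\ast+2Z_n+\sum_\pi\hat\mu(\pi)\{\overline G(\pi,\pi^\ast)+\overline G(\pi^\ast,\pi)\}.
\end{equation}
By \eqref{eq:pair}, \eqref{eq:selfbound} and Jensen's inequality, the sum is at most $y+4\eps\sqrt y+4\eps^2$. Thus $(\sqrt y-2\eps)^2\le2R^\ast+2Z_n+8\eps^2$. This gives \eqref{eq:headline}, because $2+\sqrt8<5$. The bound for $\rho>2$ follows from $(x+x')^2\le\frac\rho2x^2+\frac\rho{\rho-2}x'^2$.

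(iii) We always have $\ip{\ww(\bh,\cc)}{\bb}\le\Lambda$. By Lemma~\ref{lem:width}(ii) and \eqref{eq:selfbound}, the sum in \eqref{eq:master} is at most
\[
\frac{1+t}{1-t}\,y+\Lambda P\big(\|\bh(X)-\bb(X)\|_2>t\delta\sigma\big).
\]
Rearrange, using $2-\frac{1+t}{1-t}=\frac{1-3t}{1-t}$.
\end{proof}

For the extension to mixtures with two actions, regard a mixture as a rule $\pi:\mathcal X\to[0,1]$. Its contrasts are non-negative multiples, at most one, of the original contrasts. Scale the dual solutions accordingly, so that \eqref{eq:pair} still holds. Both $\widehat G(\pi,\pi')-\widehat G(\pi',\pi)$ and its counterpart for $\overline G$ are then linear in $\pi'-\pi$. So the midpoint maximizer satisfies \eqref{eq:lottery} against every mixture, and the two differences remain within $2Z_n$ of each other. The proof of (ii) now applies with any mixture in place of $\pi^\ast$ and its regret in place of $R^\ast$.

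\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
(i) Here $\omega=2$, $\zeta_n=0$ and $h\le2\sqrt2H$. By Theorem~\ref{thm:upper}(i), $\beta\lesssim\eps$. By Lemma~\ref{lem:emp}, $Z_n\lesssim z$ with probability at least $1-1/n$. Choose the multiple so that $\tau\ge\beta+2Z_n$ on this event. There, parts (i) and (ii) of Theorem~\ref{thm:upper} give
\[
R(\hat\mu)\le r+\min\big\{C(\eps+z),\ r+C(\eps\sqrt r+\eps^2+z)\big\}.
\]
Off this event the regret is at most $2$, and $1/n\lesssim z$.

(ii) We apply Lemma~\ref{lem:hide}. Set
\[
r_0=\min\Big\{r,\frac\eps{200}\Big\},\qquad r_1=\frac{\eps\sqrt r+\eps^2}{80},\qquad\theta=\frac{r_1}{r+r_1},\qquad t=4r_0 .
\]
Take $q_F=1/2$ and $q_N=10(r+r_1)$, which is at most $1/2$. Let $Q$ be the smallest power of two that is at least $8(r+r_1)/r_1$. Then $Q\lesssim1/\eps$.

\emph{Near strata.} The pilot is $(m_0,m_1)=(2/5,3/5)$. Under $\nu_i^N$,
\[
(m_0,m_1)=(1-\theta)(2/5,3/5)+\theta(y_0,y_1)
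\]
for a random pair $(y_0,y_1)$. For $i=1$ the pair equals $(0,0)$, $(1,1)$ and $(0,1)$ with probabilities $2/5$, $2/5$ and $1/5$. For $i=0$ it equals $(0,1)$ and $(1,0)$ with probabilities $3/5$ and $2/5$. Both distributions have the pilot as their mean. By \eqref{eq:harm},
\[
U_1=\tfrac15,\qquad L_1=\tfrac15-\tfrac25(1-\theta),\qquad U_0\le\tfrac15,\qquad L_0=-\tfrac15 .
\]
Hence $q_N(U_0-L_1)/4\le r$ and $q_NU_1/2=r+r_1$. On the remainder, both the pilot and the truth are $(2/5,3/5)$, where $L=-1/5$.

\emph{Far strata.} Here $m_0=1/2$. Under the pilot and under $\nu_1^F$, $\Delta=t$. Under $\nu_0^F$, $\Delta$ equals $6t$ or $-4t$ with equal probability. The means agree, and $U$ has mean $t$ and $-t$ respectively. So $\gamma=t$ and $q_F\gamma/2=r_0\le r$. Since $t\le1/50$, we have $U\le6t$ and $L\le12t-1/2\le-1/4$. Thus \eqref{eq:far} holds with $\eta=24t$.

\emph{Pilot error.} The squared Hellinger distance between Bernoulli distributions with means $m$ and $\hat m$ is at most $(m-\hat m)^2/\{\hat m(1-\hat m)\}$. The near strata therefore contribute at most $2\theta^2q_N=20r_1^2/(r+r_1)$ to $\E H^2$. This is at most $\eps^2/2$: use $r_1\le\eps\sqrt r/40$ if $r\ge\eps^2$, and $r_1\le\eps^2/40$ otherwise. The far strata contribute at most $\frac12\cdot25t^2/(1/4-t^2)\le51t^2\le\eps^2/2$. So $\mathcal M\subseteq\mathcal M(r,\eps)$.

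Lemma~\ref{lem:hide} now gives the lower bound $(1-2/Q)(r+r_1)+r_0-96r_0^2$. We have $2(r+r_1)/Q\le r_1/4$ and $96r_0^2\le\eps^2/320\le r_1/4$. So the bound is at least $r+r_0+r_1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
The learner in Theorem~\ref{thm:blackbox}(i) does not depend on $r$, so we may take $r=R^\ast\le2$. Up to a term that vanishes as $n\to\infty$,
\[
\E R-\rho R^\ast\le(1-\rho)r+\min\{r,C\eps\}+C(\eps\sqrt r+\eps^2).
\]
For $\rho\ge1$ this is at most a multiple of $\eps$. For $\rho=2$ it is negative once $r$ exceeds a sufficiently large multiple of $\eps$, and is otherwise at most a multiple of $\eps^{3/2}$. For $\rho>2$ it is at most a multiple of $\eps^2$, since $C\eps\sqrt r\le(\rho-2)r+C^2\eps^2/\{4(\rho-2)\}$. The lower bounds follow from Theorem~\ref{thm:blackbox}(ii), with $r=\eps/200$ when $\rho\le2$ and $r=0$ when $\rho>2$.
\end{proof}

For the statement about margins, use the construction in the proof of Theorem~\ref{thm:blackbox} with $\theta=0$, small $t$, $q_F=t^\alpha$ and $q_N=5t^{1+\alpha}$. Then $\|\bh-\bb\|_\infty=5t$. The gaps at the two kinks are $|m_1-m_0|$ and $|m_0+m_1-1|$. They are at least $t$ on the far strata, and equal $1/5$ and $0$ elsewhere. So each gap lies in $(0,t']$ with probability $O(t'^\alpha)$, uniformly in $t$. Lemma~\ref{lem:hide} gives
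\[
\sup_{\mathcal M}(\E R-\rho R^\ast)\ge(2-2/Q-24t-\rho)\,t^{1+\alpha}/2,
\]
and we choose $Q$ so that $2-2/Q>\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
(i) Use half of the sample for the pilot and half for the tournament. Then $\E Z_n\lesssim n^{-1/2}$. The independent coupling of the potential outcomes has all entries at least $\delta=1/16$. Also $\Lambda<\infty$, because in the proof of Lemma~\ref{lem:width}(i) we have $w_\ast\le2\omega$ and $\tilde w_d\le4\omega$.

For $\rho>2$, take $\tau=\infty$ and choose $t>0$ with $2(1-t)/(1-3t)\le\rho$. Divide each stratum into a fixed number of cubes on which $\bb$ varies by at most $t\delta\sigma/2$. Estimate $m_0$ and $m_1$ by sample means in each cube, using $1/2$ when there are no observations. For a cube with probability $q$, Hoeffding's inequality, averaged over the binomial counts, shows that $\bh$ is farther than $t\delta\sigma/2$ from the cube average of $\bb$ with probability at most $4e^{-cnq}$. Here $c>0$ is a constant. Since $qe^{-cnq}\le1/(cn)$, the probability in Theorem~\ref{thm:upper}(iii) has expectation $O(1/n)$. This gives the first bound.

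For $\rho\ge1$, take $\tau=0$. In each stratum and arm, use a piecewise polynomial projection estimator, truncated to $[1/4,3/4]$. With $n'$ observations and a uniform design, its expected squared $L^2$ error has the standard order $(1+n')^{-2s/(2s+d)}$ \citep{gyorfi2002}. By Jensen's inequality, a stratum with probability $q$ contributes $O(q(nq)^{-2s/(2s+d)})=O(n^{-2s/(2s+d)})$ to the overall squared error. Lemma~\ref{lem:width}(ii) and Theorem~\ref{thm:upper}(i) give the second bound.

(ii) Take $\Pi=\Pi_Q$ with $2-2/Q>\rho$, and let $k=2\lceil\log n\rceil$.

\emph{Priors.} By Lemma 1 of \citet{cai2011} and Bernstein's rate for polynomial approximation of $|\xi|$, there are symmetric distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same moments up to order $k$, whose absolute first moments satisfy $a_0-a_1\gtrsim1/k$. Let $\tilde\nu_i$ be the equal mixture of $\nu_i$ and a point mass at $(a_0+a_1)/4$. These mixtures also share their first $k$ moments. Since $\min\{\xi,2\xi\}=(3\xi-|\xi|)/2$, its mean is $(a_0-a_1)/8$ under $\tilde\nu_1$ and $-(a_0-a_1)/8$ under $\tilde\nu_0$.

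Let $\psi$ be a non-zero smooth function with values in $[0,1]$, supported inside the unit cube. Put $I=\lceil n^{1/(2s+d)}\rceil$ and $t=c_0I^{-s}$. Draw $v\ne0$ uniformly. On $\mathcal F_u$ set
\[
m_0=\tfrac12,\qquad\Delta=t\sum_{i\in\{0,\dots,I-1\}^d}\xi_{ui}\,\psi(IT-i),
\]
where the $\xi_{ui}$ are independent with distribution $\tilde\nu_{u\cdot v}$. On all other strata set $(m_0,m_1)=(2/5,3/5)$, so that $U=-L=1/5$. For a small constant $c_0\le1/8$, every realization lies in the model, and \eqref{eq:far} holds with $\eta=4t$. Define
\[
\gamma=\frac{t(a_0-a_1)}8\int\psi\ \gtrsim\ \frac tk,\qquad r=\frac\gamma4,\qquad q_F=\frac12,\qquad q_N=10r .
\]
Given $v$, the average of $U$ over $\mathcal F_u$ has prior mean $\gamma$ if $u\cdot v=1$ and $-\gamma$ otherwise. Its standard deviation is at most $2tI^{-d/2}=o(r)$. Since $Q$ is fixed, Lemma~\ref{lem:class}(i) shows that the prior mean of $R^\ast$ is at most $(1+o(1))r$.

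\emph{The data do not reveal $v$.} Let $P_v$ be the marginal distribution of the sample given $v$. Let $P_0$ be its distribution when every $\xi_{ui}$ is drawn from $\tilde\nu_0$. Condition on the covariates and treatments. Outcomes in different cells are then independent, and the two distributions differ only for treated units in far cells.

Consider such a cell with $n'$ treated units. Code their outcomes as $y_l=\pm1$ and let $\psi_l$ be their bump values. The density relative to the uniform distribution is $\int\prod_l(1+2t\xi\psi_ly_l)\,d\tilde\nu_i(\xi)$. Expand the product in the orthonormal monomials of $y$. All terms of degree at most $k$ agree for $i=0$ and $i=1$. So the squared $L^2$ distance between the densities is at most $4\sum_{l>k}\binom{n'}{l}(2t)^{2l}$.

Now $\E\binom{n'}l\le(nI^{-d})^l/l!$ and $4t^2nI^{-d}\le1$. The expected total variation distance in the cell is therefore at most $(\sum_{l>k}1/l!)^{1/2}\le(k!)^{-1/2}$. There are $QI^d=O(n)$ far cells, so the total variation distance between $P_v$ and $P_0$ is $O(n/\sqrt{k!})=o(1)$.

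\emph{Conclusion.} For any fixed $\pi$, $\E[\Psi_v(X,\pi)]$ does not depend on the $\xi_{ui}$ and lies in $[0,2r]$. Its average over $v$ is at least $(1-2/Q)r$, by the count in the proof of Lemma~\ref{lem:hide}. Replacing $P_v$ with $P_0$ shows that, for any learner, this term has Bayes mean at least $(1-2/Q-o(1))r$. The second term in Lemma~\ref{lem:class}(ii) has prior mean $(1-4t)r$. So the Bayes mean of $R-\rho R^\ast$ is at least $(2-2/Q-\rho-o(1))r$. Finally, $r\gtrsim n^{-s/(2s+d)}/\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Because the row space of $A$ contains the vector of ones, every affine function on $\mathcal B_0$ can be written as $\ip{\bm\ell}{\bb}$.

\emph{Attainability.} If every $U_{aa'}$ is affine on $\mathcal B_0$, substituting $\bm g(O')$ for $\bb$ gives bounded unbiased scores for every $G(\pi,\pi')$. Direct minimization then has $\E R\le R^\ast+O(n^{-1/2})$.

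Otherwise suppose $\kappa<\infty$. The linear functions in \eqref{eq:sandwich} lie between $L_{aa'}$ and $U_{aa'}$, so their restrictions to $\mathcal B_0$ form a bounded set in a finite-dimensional space. Hence \eqref{eq:sandwich} holds with $k=\kappa$. By symmetry we may take $\bm\ell_{a'a}=-\bm\ell_{aa'}$. Let $\widehat\Gamma(\pi,\pi')$ be the sample mean of
\[
\ip{\bm\ell_{\pi(X)\pi'(X)}}{\bm g(O')}-\chi(X,\pi'(X))+\chi(X,\pi(X)),
\]
and let $\Gamma$ be its expectation. The left inequality in \eqref{eq:sandwich} gives
\[
G(\pi,\pi^\ast)\le\kappa G(\pi^\ast,\pi)+(1+\kappa)\Gamma(\pi,\pi^\ast)\le\kappa R^\ast+(1+\kappa)\Gamma(\pi,\pi^\ast).
\]
Since $\widehat\Gamma$ is antisymmetric, there is a $\hat\mu$ with $\sum_\pi\hat\mu(\pi)\widehat\Gamma(\pi,\pi')\le0$ for all $\pi'\in\Pi$. Using $R(\pi)\le G(\pi,\pi^\ast)+R^\ast$, we obtain
\[
R(\hat\mu)\le(1+\kappa)\big(R^\ast+\max|\widehat\Gamma-\Gamma|\big).
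\]
The maximum has expectation $O(n^{-1/2})$, uniformly in $\bb(\cdot)$.

For the converse, suppose that some $U_{aa'}$ is not affine and that $1\le\rho<1+\kappa$. We choose two actions and apply Lemma~\ref{lem:hide} with no remainder stratum.

\emph{Near strata.} If $\kappa>1$, choose $k$ with $\max\{1,\rho-1\}<k<\kappa$. Choose a pair for which \eqref{eq:sandwich} has no solution, and write $U,L$ for its bounds. They are not both affine, since otherwise their midpoint would be a solution. We order the pair so that $U$ is not affine.

Consider the concave envelope of $U+kL$ and the convex envelope of $kU+L$ on $\mathcal B_0$. If the first were everywhere at most the second, an affine function would lie between them, by Fenchel duality \citep[Theorem 31.1]{rockafellar1970}. This would solve \eqref{eq:sandwich}. So there are finitely supported distributions $\nu_0^N,\nu_1^N$ on $\mathcal B_0$ with the same mean such that $U_1+kL_1>kU_0+L_0$. Since $(U_1-L_0)+(U_0-L_1)\ge0$, it follows that
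\begin{equation}\label{eq:near}
U_1-L_0\ge k(U_0-L_1),\qquad U_1-L_0>0,\qquad\rho<1+k .
\end{equation}

If $\kappa=1$, choose any pair with $U$ not affine. Then $W$ is not identically zero on $\mathcal B_0$, since otherwise $U=L$ would be both concave and convex. Let $\nu_0^N=\nu_1^N$ be a point mass where $W>0$. Then \eqref{eq:near} holds with $k=1$.

In either case, call $a$ not treating and $a'$ treating, and give $a$ zero cost. On the near strata let treating cost $(U_1+L_0)/2$. This preserves \eqref{eq:near} and makes $U_1=-L_0>0$, net of cost. Give all other actions costs so large that their utility vectors are entrywise below that of $a$. Probability placed on them can be moved to $a$ without increasing regret.

\emph{Far strata.} Since $U$ is continuous and not affine, there is a point $\bb^\circ$ in the relative interior of $\mathcal B_0$ such that $U$ is affine on no relative neighborhood of it. We have $W(\bb^\circ)>0$, because $W$ is concave, non-negative and not identically zero. Arbitrarily close to $\bb^\circ$ there are points $\bb^\pm\in\mathcal B_0$ whose midpoint $\bar\bb$ satisfies
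\[
2\gamma\equiv U(\bar\bb)-\tfrac12\{U(\bb^+)+U(\bb^-)\}>0 .
\]
Let $\nu_1^F$ be the point mass at $\bar\bb$, let $\nu_0^F$ be uniform on $\bb^\pm$, and let treating cost $U(\bar\bb)-\gamma$. Net of cost, the upper bound has means $\gamma$ and $-\gamma$. Fix $\eta\in(0,1)$. If the points are close enough to $\bb^\circ$, the net upper bounds are at most $\eta W(\bb^\circ)/2$ and the net lower bounds are at most $-W(\bb^\circ)/2$. So \eqref{eq:far} holds.

\emph{Conclusion.} Choose $Q$ and $\eta$ so that $(1-2/Q)k+1-\eta>\rho$. If $U_0\le L_1$, take $q_N=1$ and $q_F=0$. Lemma~\ref{lem:hide} gives $R^\ast=0$ and $\sup\E R\ge(1-2/Q)U_1/2>0$ for every $n$.

If $U_0>L_1$, choose positive $q_N$ and $q_F$ with sum one such that $q_N(U_0-L_1)/4=q_F\gamma/2$, and call this value $r$. By \eqref{eq:near}, $q_NU_1/2\ge kr$. Lemma~\ref{lem:hide} then gives
\[
\sup(\E R-\rho R^\ast)\ge\{(1-2/Q)k+1-\eta-\rho\}\,r>0
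\]
for every $n$ and every learner. The task does not depend on $n$, so $\rho$ is not attainable.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal and Zhang(2022)]{agarwal2022}
Agarwal, A. and Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. In \emph{Conference on Learning Theory}.

\bibitem[Athey and Wager(2021)]{athey2021}
Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica}, 89:133--161.

\bibitem[Balakrishnan et~al.(2023)]{balakrishnan2023}
Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem[Ben-Michael(2025)]{benmichael2025}
Ben-Michael, E. (2025). Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215.

\bibitem[Ben-Michael et~al.(2024)]{benmichael2024}
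Ben-Michael, E., Imai, K., and Jiang, Z. (2024). Policy learning with asymmetric counterfactual utilities. \emph{Journal of the American Statistical Association}, 119:3045--3058.

\bibitem[Bousquet et~al.(2019)]{bousquet2019}
Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation. In \emph{Conference on Learning Theory}.

\bibitem[Cai and Low(2011)]{cai2011}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041.

\bibitem[Cui and Han(2023)]{cui2023}
Cui, Y. and Han, S. (2023). Policy learning with distributional welfare. arXiv:2311.15878.

\bibitem[D'Adamo(2023)]{dadamo2023}
D'Adamo, R. (2023). Orthogonal policy learning under ambiguity. arXiv:2111.10904.

\bibitem[Dud\'ik et~al.(2015)]{dudik2015}
Dud\'ik, M., Hofmann, K., Schapire, R.~E., Slivkins, A., and Zoghi, M. (2015). Contextual dueling bandits. In \emph{Conference on Learning Theory}.

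\bibitem[Fishburn(1984)]{fishburn1984}
Fishburn, P.~C. (1984). Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51:683--692.

\bibitem[Foster and Krishnamurthy(2021)]{foster2021}
Foster, D.~J. and Krishnamurthy, A. (2021). Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Hruza et~al.(2026)]{hruza2026}
Hruza, J., Morzywo{\l}ek, P., Zeitler, J., Bhatt, S., and Sachs, M.~C. (2026). Partial identification learning with categorical treatments for individualized treatment rules. arXiv:2608.19853.

\bibitem[Ji et~al.(2023)]{ji2023}
Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

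\bibitem[Kallus and Zhou(2021)]{kallus2021}
Kallus, N. and Zhou, A. (2021). Minimax-optimal policy learning under unobserved confounding. \emph{Management Science}, 67:2870--2890.

\bibitem[Kasperski and Zieli\'nski(2006)]{kasperski2006}
Kasperski, A. and Zieli\'nski, P. (2006). An approximation algorithm for interval data minmax regret combinatorial optimization problems. \emph{Information Processing Letters}, 97:177--180.

\bibitem[Khandamiryan and Semenova(2026)]{khandamiryan2026}
Khandamiryan, G. and Semenova, V. (2026). Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359.

\bibitem[Kitagawa and Tetenov(2018)]{kitagawa2018}
Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86:591--616.

\bibitem[Lepski et~al.(1999)]{lepski1999}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.

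\bibitem[Manski(2007)]{manski2007}
Manski, C.~F. (2007). Minimax-regret treatment choice with missing outcome data. \emph{Journal of Econometrics}, 139:105--115.

\bibitem[Mastin et~al.(2014)]{mastin2014}
Mastin, A., Jaillet, P., and Chin, S. (2014). Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043.

\bibitem[Pu and Zhang(2021)]{pu2021}
Pu, H. and Zhang, B. (2021). Estimating optimal treatment rules with an instrumental variable: a partial identification learning approach. \emph{Journal of the Royal Statistical Society, Series B}, 83:318--345.

\bibitem[Rockafellar(1970)]{rockafellar1970}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Stoye(2012)]{stoye2012}
Stoye, J. (2012). Minimax regret treatment choice with covariates or with limited validity of experiments. \emph{Journal of Econometrics}, 166:138--156.

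\bibitem[Wainwright(2019)]{wainwright2019}
Wainwright, M.~J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

\bibitem[Yata(2021)]{yata2021}
Yata, K. (2021). Optimal decision rules under partial identification. arXiv:2111.04926.

\bibitem[Yatracos(1985)]{yatracos1985}
Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13:768--774.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Zhang, Y., Luo, S., and He, Y. (2026). Orthogonal policy learning with ordinal outcomes. arXiv:2609.22637.

\end{thebibliography}

\end{document}
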